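\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RDP}{R^*_{\mathrm{DP}}}
\newcommand{\RSDP}{R^*_{\mathrm{SDP}}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Price of ``Free'' Privacy in Distributed Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
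\maketitle

\begin{abstract}
Li, Zhou, and Ji showed that a server learning a linear bandit from $N=\Theta(T^\alpha)$ sampled clients can protect them ``for free'': differential privacy adds only $\tilde O(T^{1-\alpha}/\epsilon)$ to a regret bound of $\tilde O(T^{1-\alpha/2})$. We ask how small the additive term can be. The usual minimax lower bounds cannot answer this, since they lose a constant factor in the leading term. We therefore study the \emph{difference} between the private and non-private minimax regrets. For Gaussian populations and action sets with reflection symmetry, such as multi-armed bandits and hypercubes, we prove that this difference is asymptotic to $\frac{2}{\sinh^2(\epsilon/2)}\cdot\frac{\ln N}{N}$ times the non-private minimax regret. The price of privacy is thus $\Theta(T^{1-3\alpha/2}\log T)$, and it tends to zero exactly when $\alpha>2/3$. Equivalently, privacy costs $(4+o(1))\ln N/\sinh^2(\epsilon/2)$ extra clients, whatever the dimension and the number of actions. Our lower bound on the private regret holds with the same constant for every finite action set. We also determine the order of the price in the shuffle model and, for restricted ranges of $\alpha$, for arbitrary action sets and for two actions with bounded sub-Gaussian populations.
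\end{abstract}

\section{Introduction}
Many decisions apply to a whole population at once. A base station has one configuration, and a shop posts one price. The decision maker cares about the average reward over the population but can afford to hear from only a sample of it. Li, Zhou, and Ji~\cite{LZJ} model this as a distributed linear bandit in which each sampled client has its own parameter, scattered at scale $\sigma$ around a global one. Over $T$ rounds, their algorithm DP-DPE consults $N=\Theta(T^\alpha)$ clients. In dimension $d$, with rewards bounded by $B$, the main terms of its regret under central or shuffle differential privacy (DP) are
\begin{equation}\label{eq:source}
\tilde O\big(\sigma T^{1-\alpha/2}\big)+\tilde O\big(Bd^{3/2}T^{1-\alpha}/\epsilon\big).
\end{equation}
Since the second term has lower order, they say that privacy comes ``for free''. They leave $\alpha$-dependent lower bounds open.

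A two-point argument shows that the first exponent in Eq.~\eqref{eq:source} cannot be improved. The second is harder to assess. One might try to show that the regret is at least a constant multiple of each term. However, once the first term dominates, such a bound would be true even if privacy cost nothing. It says nothing about privacy in the regime where privacy is called free. This leads to the following question: \emph{How far does the best private algorithm fall behind the best non-private algorithm with the same number of clients?}

We call this difference the \emph{price of privacy}. To find it, we compute both minimax regrets to relative accuracy $o(\ln N/N)$. Our contributions are as follows (see also Table~\ref{tab:summary}).

\begin{table}[t]
\centering
\caption{The price of privacy. Here $\Gamma=c_{\cD}\sigma T N^{-3/2}\ln N=\Theta(T^{1-3\alpha/2}\log T)$ and $\kappa_\epsilon=2/\sinh^2(\epsilon/2)$. The constant $c_\cD$ and reflective sets are defined in Section~\ref{sec:model}. Factors $1+o(1)$ are omitted.}
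\label{tab:summary}
\small
\begin{tabular}{llllccc}
\toprule
Result & Actions & Population & Model & $\alpha$ & Lower & Upper\\
\midrule
Additive term in \cite{LZJ} & any & sub-Gaussian & both & $(0,1)$ & -- & $\tilde O(T^{1-\alpha})$\\
Theorem~\ref{thm:exact} & reflective & Gaussian & central & $(0,1)$ & $\kappa_\epsilon\Gamma$ & $\kappa_\epsilon\Gamma$\\
Theorem~\ref{thm:exact} & reflective & Gaussian & shuffle & $(0,1)$ & $\kappa_\epsilon\Gamma$ & $8\epsilon^{-2}\Gamma$\\
Theorem~\ref{thm:general} & any & Gaussian & central & $(0,\frac25]$ & $\kappa_\epsilon\Gamma$ & $24d\epsilon^{-2}\Gamma$\\
Theorem~\ref{thm:subg} & $\{\pm1\}$ & sub-Gaussian & central & $(0,\frac12]$ & $\kappa_\epsilon\Gamma$ & $2\kappa_\epsilon\Gamma$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We prove a second-order lower bound on the regret of every private algorithm on every finite action set. Relative to the leading term, its second term depends only on $\epsilon$ and $N$.
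\item We give an algorithm that matches both terms, constants included, on action sets with reflection symmetry. On these sets the exponent $1-\alpha$ in Eq.~\eqref{eq:source} can be lowered to $1-3\alpha/2$ and no further, and one logarithm is necessary.
\item We show that this order is not caused by a trusted server, by symmetry, or by Gaussian data. It persists when any one of the three is dropped, within the ranges in Table~\ref{tab:summary}.
\end{itemize}

\section{System Model and Problem Formulation}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean norm and $[a]_b$ for $a$ clipped to $[-b,b]$. The symbol $Z$ denotes a standard Gaussian vector, $\varphi$ its density, and $\Phi$ the standard normal distribution function.

\subsection{Distributed Linear Bandits with a Client Budget}
\noindent\textbf{Server and clients.} The action set $\cD$ consists of $k\ge2$ points in the unit ball of $\R^d$, and the unknown global parameter satisfies $\|\theta^*\|\le1$. Client $u$ has parameter $\theta_u=\theta^*+\xi_u$. When the server plays $x_t$, the client sees $y_{u,t}=\ip{\theta_u}{x_t}+\eta_{u,t}$. The regret is
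\[
R(T)=\sum_{t=1}^T\Delta_{\theta^*}(x_t),\qquad\text{where}\quad \Delta_\theta(x)=\max_{x'\in\cD}\ip{\theta}{x'-x}.
\]
The server may sample $N$ clients. An algorithm is any randomized way of choosing $x_t$ from the past actions and the past rewards of these clients. This includes the protocols of \cite{LZJ}, in which each client takes part in one phase.

\smallskip
\noindent\textbf{Populations.} The $\xi_u$ are i.i.d., the $\eta_{u,t}$ are i.i.d., and the two families are independent. Unless stated otherwise we use the \emph{Gaussian model}, with $\xi_u\sim\cN(0,\sigma^2I)$ for a known $\sigma>0$ and $\eta_{u,t}\sim\cN(0,1)$. In the \emph{sub-Gaussian model} of \cite{LZJ}, their laws are unknown, $\xi_u$ is $\sigma$-sub-Gaussian, $\eta_{u,t}$ is $1$-sub-Gaussian, and $|y_{u,t}|\le B$.

\smallskip
\noindent\textbf{Data privacy.} A client's data is its table of potential rewards over all rounds and actions. An algorithm is $(\epsilon,\delta)$-DP if, whenever one client's data is replaced, the probabilities $p,p'$ of any event about $(x_1,\dots,x_T)$ satisfy $p\le e^\epsilon p'+\delta$. It is $(\epsilon,\delta)$-SDP if the server sees only shuffled messages and the same inequality holds for its whole view. SDP implies DP by post-processing.

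\smallskip
\noindent\textbf{Minimax regret.} Let $R^*$, $\RDP$, and $\RSDP$ be the infimum of the worst-case expected regret over all algorithms, DP algorithms, and SDP algorithms. Throughout, $\cD$, $\sigma$, $\epsilon>0$, and $\alpha\in(0,1)$ are fixed, while $T\to\infty$, $N=\Theta(T^\alpha)$, and $\delta\to0$. The value $\delta=0$ is allowed. Unspecified constants and $o(\cdot)$ terms may depend on the fixed quantities.

\subsection{The Gaussian Selection Problem}
In the Gaussian model, put $\theta=\sqrt N\theta^*/\sigma$. The statistic
\[
Y=\frac{1}{\sigma\sqrt N}\sum_{u=1}^N\theta_u\sim\cN(\theta,I)
\]
is sufficient for $\theta$, although the server does not observe it. This suggests a one-shot problem. A \emph{rule} $\phi$ is a randomized map from $\R^d$ to $\cD$, and its \emph{risk} is $r(\theta,\phi)=\E\,\Delta_\theta(\phi(\theta+Z))$. Define
\[
c_\cD=\inf_\phi\sup_{\theta\in\R^d}r(\theta,\phi),\qquad
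\rho=\frac{c_\cD\sigma T}{\sqrt N},\qquad
\Gamma=\rho\,\frac{\ln N}{N},\qquad
\kappa_\epsilon=\frac{2}{\sinh^2(\epsilon/2)}.
\]
The \emph{greedy} rule returns a maximizer $x(y)$ of $\ip{y}{\cdot}$ over $\cD$. Since
\begin{equation}\label{eq:lip}
|\Delta_\theta(x)-\Delta_{\theta'}(x)|\le2\|\theta-\theta'\|,
\end{equation}
its risk is at most $2\sqrt d$, so $c_\cD$ is finite. A two-point prior shows that $c_\cD>0$. By scaling, the minimax risk under noise covariance $(1+\tau)I$ is $c_\cD\sqrt{1+\tau}$.

\begin{definition}
The set $\cD$ is \emph{reflective} if all actions have the same norm and, for every edge $[x,x']$ of the convex hull of $\cD$, the reflection in the hyperplane $(x-x')^\perp$ maps $\cD$ onto itself.
\end{definition}

Up to scaling, examples include the multi-armed bandit $\{e_1,\dots,e_d\}$, the set $\{\pm e_i\}$, the hypercube, the indicator vectors of all subsets of a given size, and all permutations of a given vector.

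\section{Algorithm Design}
\subsection{Key Challenges}
An algorithm that attains the price of privacy can waste only $o(\Gamma)$ regret. This creates three difficulties. First, all but $o(\ln N)$ of the clients must contribute to the final decision, so we cannot split them geometrically among phases. Second, nearly the whole privacy budget must go to that decision, and the noise must not grow with the dimension. Third, exploration must be very cheap on the hardest instances, since $\Gamma\to0$ when $\alpha>2/3$.

\smallskip
\noindent\textbf{Main ideas.} A coarse estimate of $Y$ almost always leaves at most two candidate actions. We find them by phased elimination~\cite{LS,LZJ}, using a constant number of phases and a vanishing share of the privacy budget. The rest of the budget goes to one scalar comparison. Exploration is cheap because a second action survives only when $Y$ is close to a tie. This is rare, and when it happens the two actions are almost equally good on average.

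\subsection{Eliminate Then Duel (ETD)}
Algorithm~\ref{alg:etd} is designed for reflective sets. Let $G$ be the group generated by the edge reflections. It is finite, since it permutes $\cD$ and fixes every vector orthogonal to all differences of actions. The algorithm accesses the data through a privatizer
\[
\cP\big((a_u)_u,b,\epsilon'\big)=\frac1{\sqrt N}\sum_{u=1}^N[a_u]_b+U,
\]
where $U$ is independent symmetric noise. The first term has sensitivity $s=2b/\sqrt N$. The non-private version takes $U=0$.

\begin{algorithm}[t]
\caption{Eliminate Then Duel (ETD)}\label{alg:etd}
\begin{algorithmic}[1]
\STATE Set $L=\lceil 2\alpha/(1-\alpha)\rceil$, $h_l=\lceil N^{l/L}\rceil$, $w_l=(\ln N)^4/\sqrt{h_l}$, $\epsilon_0=\epsilon/\ln N$, and $\cD_1=\cD$
\STATE Draw $g\in G$ uniformly; below, ``play $x$'' means play $gx$ \label{line:sym}
\FOR{$l=1,\dots,L$}
\STATE Play each $x\in\cD_l$ for $h_l$ rounds; let $\bar y_u(x)$ be the average reward of client $u$
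\STATE Compute $\hat\mu_l(x)=\cP\big((\bar y_u(x)/\sigma)_u,\ \ln N,\ \epsilon_0/(kL)\big)$ for each $x\in\cD_l$
\STATE Set $\cD_{l+1}=\{x\in\cD_l:\hat\mu_l(x)\ge\max_{x'\in\cD_l}\hat\mu_l(x')-2w_l\}$
\ENDFOR
\IF{$\cD_{L+1}$ consists of two actions $x,x'$}
\STATE Play each for $N$ more rounds; from these rounds set $a_u=(\bar y_u(x)-\bar y_u(x'))/(\sigma\|x-x'\|)$
\STATE Commit to $x$ if $\cP\big((a_u)_u,\ \sqrt{2\ln N}+(\ln N)^{1/4},\ \epsilon-\epsilon_0\big)>0$, and to $x'$ otherwise
\ELSE
\STATE Commit to any action in $\cD_{L+1}$
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{ETD under Different DP Models}
A \emph{discrete Laplace} variable $W$ with parameter $\epsilon'$ has $\PP[W=i]\propto e^{-\epsilon'|i|}$ for $i\in\mathbb Z$. Its variance is
\[
v(\epsilon')=\frac{2e^{-\epsilon'}}{(1-e^{-\epsilon'})^2}=\frac1{2\sinh^2(\epsilon'/2)}\le\frac2{\epsilon'^2}.
\]
We write $v=v(\epsilon)$, so that $\kappa_\epsilon=4v$.

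\subsection{The Central Model}
During elimination, $U$ is Laplace noise of scale $s/\epsilon'$. In the duel, $U=sW$ with $W$ discrete Laplace of parameter $\epsilon'$.

\begin{theorem}
With this privatizer, ETD is $(\epsilon,0)$-DP.
\end{theorem}
\begin{proof}
There are at most $kL$ Laplace releases, which cost $\epsilon_0$ in total. In the duel, let $A=N^{-1/2}\sum_u[a_u]_b$. Then $A+sW>0$ if and only if $\lceil A/s\rceil+W\ge1$. The integer $\lceil A/s\rceil$ has sensitivity one, so the outcome costs $\epsilon-\epsilon_0$. Adaptive composition~\cite{DR} completes the proof.
\end{proof}

\subsection{The Shuffle Model}
We use the summation protocol of Balle et al.~\cite{BBGN} with a fine grid. It rests on two facts. First, a discrete Laplace variable is a sum of $N$ i.i.d.\ integer variables. Second, suppose each client splits an element of $\mathbb Z_Q$ into $O(\log(NQ/\delta_0))$ random additive shares, and all shares are shuffled. Then any two inputs with the same sum give outputs within total variation distance $\delta_0$~\cite{IKOS,BBGN}.

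Each client rounds $[a_u]_b$ to one of $N^2+1$ equally spaced points of $[-b,b]$, encoded as an integer in $\{0,\dots,N^2\}$. It adds its part of a discrete Laplace variable $W$ with parameter $\epsilon'/N^2$ and sends shares modulo $Q=4N^3$. The sum wraps around with probability $e^{-\Omega(\epsilon'N)}$. Otherwise the server obtains $\cP$ up to a rounding error of at most $s/N$, with $U=sW/N^2$ and $\Var U\le2s^2/\epsilon'^2$. Each call is $(\epsilon',(1+e^{\epsilon'})\delta_0)$-SDP. Composing the at most $kL+1$ calls gives the following.

\begin{theorem}
For $\delta=T^{-\Theta(1)}$, ETD with this privatizer and $\delta_0=\delta/((1+e^\epsilon)(kL+1))$ is $(\epsilon,\delta)$-SDP. The clients send $O(N\log^2T)$ bits in total.
\end{theorem}

\section{Main Results}\label{sec:main}
We begin with the lower bound, which needs no symmetry and no limit on communication.

\begin{theorem}[Lower bound]\label{thm:lower}
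For every finite $\cD$ and every $\alpha\in(0,1)$,
\[
R^*\ge\rho\,\big(1-O(N^{-2})\big)\qquad\text{and}\qquad \RDP\ge\rho+(\kappa_\epsilon-o(1))\,\Gamma .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Among $N$ Gaussian clients, many lie almost $\sqrt{2\ln N}$ standard deviations out in any given direction. Moving one of them to the opposite tail shifts $Y$ by $s\approx\sqrt{8\ln N/N}$ and leaves the sample typical. A private algorithm must therefore behave similarly at values of $Y$ that are $s$ apart. It cannot switch sharply at the boundary of the Bayes rule, and a small linear program shows that it loses $vs^2/2$ per unit of suitably weighted boundary area. By the heat equation, the total weighted area is twice the derivative of the Bayes risk in the noise variance. At a least favorable prior, scale invariance forces this area to equal the minimax risk. Hence the relative loss $vs^2/2$ does not depend on $\cD$. The full proof is in Appendix~\ref{app:lower}.
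\end{proof}

ETD attains this bound, which gives our main theorem. The proof is in Appendix~\ref{app:exact}.

\begin{theorem}[Exact price]\label{thm:exact}
Let $\cD$ be reflective and $\alpha\in(0,1)$. Then $R^*=\rho\,(1+O(1/N))$ and
\[
\RDP-R^*=\left(\frac{2}{\sinh^2(\epsilon/2)}+o(1)\right)\frac{c_\cD\,\sigma\,T\ln N}{N^{3/2}}.
\]
If $\delta=T^{-\Theta(1)}$, then also $(\kappa_\epsilon-o(1))\Gamma\le\RSDP-R^*\le(8/\epsilon^2+o(1))\Gamma$.
\end{theorem}

The next two theorems drop the symmetry and the Gaussian assumption in turn. They are proved in Appendix~\ref{app:ext}.

\begin{theorem}[Arbitrary action sets]\label{thm:general}
For every finite $\cD$ and every $\alpha\le2/5$, we have $R^*=\rho\,(1+O(1/N))$ and
\[
(\kappa_\epsilon-o(1))\Gamma\le\RDP-R^*\le(24d/\epsilon^2+o(1))\Gamma .
\]
\end{theorem}

\begin{theorem}[Sub-Gaussian populations]\label{thm:subg}
Let $\cD=\{\pm1\}$, $\alpha\le1/2$, and $B\ge1+4(1+\sigma)\sqrt{\ln T}$. With the worst case taken over the whole sub-Gaussian model, $R^*=\rho\,(1+O(1/N))$ and
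\[
(\kappa_\epsilon-o(1))\Gamma\le\RDP-R^*\le(2\kappa_\epsilon+o(1))\Gamma .
\]
\end{theorem}

\begin{remark}[The price in clients]\label{rem:clients}
Adding $m=O(\ln N)$ clients multiplies $\rho$ by $1-m/(2N)+o(1/N)$. By Theorem~\ref{thm:exact}, a private server matches the minimax regret of a non-private one with
\[
m=(4+o(1))\,\frac{\ln N}{\sinh^2(\epsilon/2)}
\]
extra clients, and no fewer. For $\epsilon=1$ this is about $14.7\ln N$. Offsetting the second term of Eq.~\eqref{eq:source} in the same way would take on the order of $\sqrt N$ extra clients.
\end{remark}

\begin{remark}[Trust models]
ETD attains the central bound with $\delta=0$, while the lower bound allows any $\delta\to0$. Approximate DP therefore does not lower the price. For $\epsilon\le1$, replacing the trusted server by a shuffler raises it by less than $9\%$.
\end{remark}

\begin{remark}[Client participation]
ETD keeps its clients for a constant number of phases, whereas DP-DPE draws new ones in each phase. The algorithms for Theorems~\ref{thm:general} and~\ref{thm:subg} ask each client to report once. Those two theorems therefore remain true when each client is limited to one phase.
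\end{remark}

\section{Discussion}
\subsection{When Is Privacy ``for Free''?}
Theorem~\ref{thm:exact} separates two meanings of the phrase. The relative price vanishes for every $\alpha$. The absolute price grows polynomially for $\alpha<2/3$, is $\Theta(\log T)$ at $\alpha=2/3$, and vanishes for $\alpha>2/3$. The threshold is also the value at which regret and communication are balanced in \cite{LZJ}. These statements compare worst cases. On an easy instance, a private algorithm may lose more than this to a non-private one.

\subsection{Comparison with the State of the Art}
The exponent $1-3\alpha/2$ has a simple explanation. Sampling error of size $N^{-1/2}$ and independent privacy noise of size $N^{-1}$ add in variance, so the total error grows only by about $N^{-3/2}$. The confidence width of DP-DPE adds their standard deviations instead. This effect is familiar from private mean estimation, and we do not claim it as new. It only compares two particular algorithms, however. Our results compare the best algorithms of each kind. They show that no private algorithm avoids the increase in variance, and that the logarithm caused by clipping is necessary. We know of no earlier bandit lower bound that determines an additive privacy cost in a regime where that cost has lower order.

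\section{Related Work}
\textbf{Private bandits.} The model and the bound we sharpen are from \cite{LZJ}. Additive privacy costs were obtained for online learning in \cite{AS17} and for linear bandits in \cite{HGFD}. Lower bounds are known for private linear bandits~\cite{AB} and for federated contextual bandits with user-level privacy~\cite{Huang}. They hold up to constant factors, so they do not bound the difference studied here when privacy is free. Bongole et al.~\cite{BZOS} obtain lower bounds with a variance-inflation factor for Gaussian privatization under mutual-information privacy. Our bound covers every DP algorithm.

\smallskip
\textbf{Private estimation and testing.} Minimax rates are known for estimation~\cite{BD,CWZ}, selection~\cite{SU}, and simple hypothesis testing~\cite{CKMSU}. Private procedures can match non-private ones to first order~\cite{Smith,KV}. The closest exact results concern binary data: discrete Laplace noise is universally optimal for a count~\cite{GRS}, and a smoothed version gives uniformly most powerful binomial tests~\cite{AwS}. Lemma~\ref{lem:lp} is a variant of the linear programs behind those results. Couplings are a standard tool for private lower bounds~\cite{KV,ASZ}. The one in Lemma~\ref{lem:shift} conditions on the sufficient statistic and changes a single client, which lets it keep the exact constant.

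\smallskip
\textbf{Statistical decision theory.} The number of extra clients in Remark~\ref{rem:clients} is a deficiency in the sense of Hodges and Lehmann~\cite{HL}. The two-action Gaussian problem is the limit experiment for treatment choice~\cite{HP}. Optimality of greedy selection under symmetry goes back to Bahadur and Goodman~\cite{BG}, and Lemma~\ref{lem:refl}(a) is a reflection argument of the kind developed in \cite{EP}. In Lemma~\ref{lem:prior} we split one Gaussian observation into two independent ones, a device known as data fission~\cite{LDWR}.

\section{Conclusion}
For reflective action sets and Gaussian populations, we determined the additive price of privacy in distributed linear bandits, including its constant. Several questions remain. For general action sets, our bounds on the price differ by a factor that grows with $d$ and require $\alpha\le2/5$. For sub-Gaussian populations, we treated two actions, with $B$ of order at least $\sqrt{\log T}$, and a factor of two remains. Finally, all our results fix $\cD$ and let $T$ grow. It would be useful to know how large $N$ must be, in terms of $d$ and $k$, before the dimension-free constant takes over.

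\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Given an algorithm, define the rule
\[
p_N(x\mid y)=\frac1T\sum_{t=1}^T\PP[x_t=x\mid Y=y].
\]
The Gaussian conditional law of the data given $Y=y$ is defined for every $y$ and does not involve $\theta^*$. Hence $p_N$ does not depend on $\theta^*$, and
\begin{equation}\label{eq:reduce}
\E[R(T)]=\frac{\sigma T}{\sqrt N}\,r(\theta,p_N),\qquad\theta=\sqrt N\theta^*/\sigma.
\end{equation}
For $\chi:\cD\to[0,1]$, write $p_N(\chi\mid y)=\sum_x\chi(x)p_N(x\mid y)$. In this appendix we fix $\gamma\in(0,1)$ and set
\[
b=(1-\gamma)\sqrt{2\ln N},\qquad s=\frac{2b}{\sqrt N},\qquad \delta'=\delta+\frac{1+e^\epsilon}{\sqrt{N\Phi(-b)}}.
\]
Note that $\delta'\to0$.

\subsection{What Privacy Implies for the Rule}
\begin{lemma}\label{lem:shift}
If the algorithm is $(\epsilon,\delta)$-DP, then for all $\chi:\cD\to[0,1]$,
\begin{equation}\label{eq:shift}
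p_N(\chi\mid y)\le e^\epsilon p_N(\chi\mid y')+\delta'\qquad\text{whenever }\|y-y'\|=s.
\end{equation}
\end{lemma}
\begin{proof}
Let $n=(y'-y)/s$ and $z_u=\ip{\theta_u/\sigma-(y+y')/(2\sqrt N)}{n}$. Given $Y=y$, the vector $z=(z_u)_u$ has the law $P_-$ of a standard Gaussian vector conditioned on $\sum_uz_u=-b$. Given $Y=y'$, it has the law $P_+$ conditioned on $\sum_uz_u=b$. The components of the $\theta_u$ orthogonal to $n$ and the reward noise are independent of $z$ and have the same law in both cases. We keep them equal and couple the vectors $z$.

On their hyperplanes, $P_-$ and $P_+$ have densities proportional to $\prod_ue^{-z_u^2/2}$, with the same normalizing constant. Define
\[
\omega_-(a)=\min\{1,e^{-2b(a+b)}\},\qquad \omega_+(a)=\min\{1,e^{2b(a-b)}\},\qquad S_\pm=\sum_u\omega_\pm(z_u).
\]
A direct calculation gives $\omega_-(a-2b)e^{-(a-2b)^2/2}=\omega_+(a)e^{-a^2/2}$. Thus adding $2b$ to coordinate $u$ carries the measure $\omega_-(z_u)P_-$ to $\omega_+(z_u)P_+$. Sum over $u$ and let $\lambda=\E_{P_-}S_-=\E_{P_+}S_+$. We obtain a coupling of the probability measures $Q_\pm=(S_\pm/\lambda)P_\pm$ under which the two vectors differ in one coordinate. The DP inequality therefore holds between $Q_-$ and $Q_+$ for the $[0,1]$-valued statistic $T^{-1}\sum_t\chi(x_t)$.

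It remains to compare $Q_\pm$ with $P_\pm$. Under $P_\pm$, two distinct coordinates are jointly Gaussian with negative correlation. Since $\omega_\pm$ is monotone, $\E[\omega_\pm(z_{u'})\mid z_u]$ is monotone in the opposite direction. So $\omega_\pm(z_u)$ and $\omega_\pm(z_{u'})$ have nonpositive covariance. As $\omega_\pm\in[0,1]$, we get $\Var S_\pm\le\lambda$, and the total variation distance is at most $\E|S_\pm/\lambda-1|\le\lambda^{-1/2}$. Finally, $z_u\sim\cN(-b/N,1-1/N)$ under $P_-$, so $\lambda\ge NP_-(z_u\le-b)\ge N\Phi(-b)$.
\end{proof}

\begin{lemma}\label{lem:lp}
Let $P_N:\R\to[0,1]$ be measurable. Suppose that both $f=P_N$ and $f=1-P_N$ satisfy $f(\ell\pm1)\le e^\epsilon f(\ell)+\delta'$ for all $\ell$. Then
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\int_0^K\ell\,\big(P_N(\ell)+1-P_N(-\ell)\big)\,d\ell\ \ge\ \frac v2 .
\]
\end{lemma}
\begin{proof}
Put $q=e^{-\epsilon}$ and $\Lambda(\ell)=\sum_{i\ge0}(\ell+i)q^i$. For $\ell\in(0,1)$, let $a=P_N(\ell)$ and $a'=1-P_N(\ell-1)$. The hypothesis gives $P_N(\ell+i)\ge q^ia-i\delta'$ and $1-P_N(\ell-1-i)\ge q^ia'-i\delta'$. Up to an error that vanishes in the stated limit, the integral is therefore at least
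\[
\int_0^1\big(\Lambda(\ell)\,a+\Lambda(1-\ell)\,a'\big)\,d\ell .
\]
The hypothesis also gives $qa+a'\ge q-\delta'$ and $a+qa'\ge q-\delta'$. Since $\Lambda$ is increasing and $\Lambda(0)=q\Lambda(1)$, the ratio $\Lambda(\ell)/\Lambda(1-\ell)$ lies in $[q,1/q]$. Hence $(\Lambda(\ell),\Lambda(1-\ell))=\lambda_1(q,1)+\lambda_2(1,q)$ with $\lambda_1,\lambda_2\ge0$. From $\Lambda(\ell)+\Lambda(1-\ell)=(1+q)/(1-q)^2$ we get $\lambda_1+\lambda_2=(1-q)^{-2}$. So the integrand is at least $(q-\delta')/(1-q)^2$, which tends to $v/2$.
\end{proof}

\subsection{The Loss along the Bayes Boundary}
Let $\pi$ be a prior with a finite first moment, and let $r(\pi,\phi)$ be the average risk of $\phi$. Let $\sB_\tau(\pi)$ be the Bayes risk under noise covariance $(1+\tau)I$. Put
\[
f_x(y)=\int\Delta_\theta(x)\varphi(y-\theta)\,\pi(d\theta),\qquad f=\min_xf_x,\qquad I(y)=\{x:f_x(y)=f(y)\},
\]
so that $\sB_0(\pi)=\int f$. Let $j(y)$ be the diameter of $\{\nabla f_x(y):x\in I(y)\}$. The Bayes boundary is $\Sigma=\{j>0\}$, and its weighted area is $J(\pi)=\int_\Sigma j\,d\cH^{d-1}$, where $\cH^{d-1}$ is Hausdorff measure.

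\begin{lemma}\label{lem:boundary}
(a) $J(\pi)$ is finite, and $\sB_\tau(\pi)=\sB_0(\pi)+\frac\tau2J(\pi)+o(\tau)$ as $\tau\to0$ from either side.

(b) If the rules $p_N$ satisfy Eq.~\eqref{eq:shift}, then $r(\pi,p_N)\ge\sB_0(\pi)+\frac{vs^2}2J(\pi)-o(s^2)$.
\end{lemma}
\begin{proof}
Each $f_x$ is a Gaussian convolution of a finite measure. It is real analytic, and its derivatives are integrable and vanish at infinity. The set $\Sigma$ is covered by the smooth hypersurfaces $\{f_x=f_{x'},\ \nabla f_x\ne\nabla f_{x'}\}$. Points where two differences of gradients from $I(y)$ are linearly independent lie on finitely many submanifolds of codimension two. Hence, at $\cH^{d-1}$-almost every $y\in\Sigma$, all these differences are parallel to one unit normal $\nu(y)$.

Fix a unit vector $n$. On a line in direction $n$, the function $f$ is piecewise analytic with locally finitely many pieces. Call a point a \emph{kink} if the derivative along the line drops there. Kinks lie in $\Sigma$, and where $\nu$ is defined the drop is $j\,|\ip\nu n|$. The projection of $\Sigma$ to $n^\perp$ has Jacobian $|\ip\nu n|$. By the area formula, every open set $O$ satisfies
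\begin{equation}\label{eq:area}
\int_{n^\perp}\big(\text{total drop on }O\cap(z+\R n)\big)\,dz=\int_{\Sigma\cap O}j\,\ip\nu n^2\,d\cH^{d-1}.
\end{equation}

(a) By analyticity, for almost every $y$ the functions $f_x$ with $x\in I(y)$ are identical. Choose $i(y)\in I(y)$ measurably. The derivative of $f$ vanishes at both ends of a line. So on almost every line, the total drop equals the integral of $(\partial_n^2f_{i(y)})(y)$. Let $g_x$ be the Laplacian of $f_x$. Summing Eq.~\eqref{eq:area} with $O=\R^d$ over an orthonormal basis gives
\[
J(\pi)=\int g_{i(y)}(y)\,dy<\infty.
\]
By the heat equation, changing the covariance to $(1+\tau)I$ replaces $f_x$ by $f_x+\frac\tau2g_x+o(\tau)$ in $L^1$. The quotient $\tau^{-1}\big(\min_x(f_x+\frac\tau2g_x)-f\big)$ is dominated by $\sum_x|g_x|$ and converges almost everywhere to $\frac12g_{i(y)}(y)$. This proves (a).

(b) We have $r(\pi,p_N)-\sB_0(\pi)=\int e_N$, where $e_N(y)=\sum_xp_N(x\mid y)(f_x(y)-f(y))\ge0$. Let $y$ be a kink in direction $n$ with drop $m$. Define
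\[
\chi(x)=\frac1m\Big(\partial_nf_x(y)-\min_{x'\in I(y)}\partial_nf_{x'}(y)\Big)\in[0,1]\quad\text{for }x\in I(y),
\]
and $\chi(x)=0$ otherwise. Put $P_N(\ell)=p_N(\chi\mid y+s\ell n)$. For $x\notin I(y)$, the function $f_x-f$ is bounded away from zero near $y$. For fixed $K$ and $0\le\ell\le K$, Taylor expansion therefore gives
\[
e_N(y+s\ell n)\ge ms\ell\,P_N(\ell)-O(s^2),\qquad e_N(y-s\ell n)\ge ms\ell\,(1-P_N(-\ell))-O(s^2).
\]
Lemma~\ref{lem:lp} applies by Eq.~\eqref{eq:shift}. So on any interval of the line around this kink, $\liminf s^{-2}\int e_N\ge mv/2$. Sum over the kinks in $O$, and then use Fatou's lemma and Eq.~\eqref{eq:area} to get
\begin{equation}\label{eq:local}
\liminf_{N\to\infty}s^{-2}\int_Oe_N\ge\frac v2\int_{\Sigma\cap O}j\,\ip\nu n^2\,d\cH^{d-1}.
\end{equation}
Fix $\iota>0$. Up to a null set, split $\Sigma$ into finitely many Borel pieces, on each of which $\ip\nu{n_i}^2\ge1-\iota$ for some unit vector $n_i$. By inner regularity, the pieces have compact subsets that together carry all but $\iota$ of the finite measure $j\,d\cH^{d-1}$. These compact sets have disjoint open neighborhoods $O_i$. Summing Eq.~\eqref{eq:local} over the pairs $(O_i,n_i)$ and letting $\iota\to0$ proves (b).
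\end{proof}

\subsection{A Least Favorable Prior}
A \emph{face} of $\cD$ is the set $F$ of maximizers of some $\ip\psi\cdot$, and we say that $\psi$ \emph{exposes} $F$. We allow $F=\cD$. Let $V_F$ be the span of the differences of elements of $F$. Nearly least favorable priors for $\cD$ might escape to infinity, so we pass to a face.

\begin{lemma}\label{lem:prior}
There are a face $F$ and a prior $\pi$ with $\pi(\|\theta\|>K)\le Ce^{-K/C}$ for all $K$ such that, for the action set $F$, we have $\sB_0(\pi)=J(\pi)=c_F\ge c_\cD$.
\end{lemma}
\begin{proof}
Let $F$ be minimal among the faces with $c_F\ge c_\cD$. Then $|F|\ge2$, and $c_{F'}<c_F$ for every proper face $F'$ of $F$. All gaps in this proof refer to $F$. They depend only on the component of $\theta$ in $V_F$, so we work in $V_F$.

The rules form a convex weak$^*$ compact subset of $L^\infty$, on which each $r(\theta,\cdot)$ is affine and continuous. The minimax theorem~\cite{Sion} gives a rule $\phi_0$ with risk at most $c_F$ everywhere, and finitely supported priors $\pi_m$ with $\sB_0(\pi_m)\to c_F$. Each proper face likewise has a minimax rule.

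\smallskip
\noindent\textbf{1) A rule that does better far from the origin.} There is $a>0$ such that, for every $y\ne0$, the set $\{x:\Delta_y(x)\le a\|y\|\}$ lies in a proper face. Otherwise there would be counterexamples with $a\to0$ and unit vectors $y$ converging to some $y_0$. Their sets would eventually lie in the face exposed by $y_0$, which is proper. Let $F(y)$ be the smallest face containing the set.

Given $Y=\theta+Z$, draw an independent copy $Z'$ of $Z$ and put $Y'=Y+Z'/\tau$ and $Y''=Y-\tau Z'$. These two vectors are independent. Let $\phi_1$ apply the rescaled minimax rule of $F(Y')$ to $Y''$. By Eq.~\eqref{eq:lip}, the face $F(Y')$ contains an optimal action unless $2\|Y'-\theta\|>a\|Y'\|$. It always contains $x(Y')$, whose gap is at most $2\|Y'-\theta\|$. Hence
\[
r(\theta,\phi_1)\le\sqrt{1+\tau^2}\max_{F'\subsetneq F}c_{F'}+\E\big[2\|Y'-\theta\|\,\mathbf 1\{2\|Y'-\theta\|>a\|Y'\|\}\big],
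\]
where the maximum is over proper faces. The last term is bounded and tends to zero as $\|\theta\|\to\infty$. For a small fixed $\tau$, the risk of $\phi_1$ is therefore bounded, and there are $\gamma_0,K_0>0$ with $r(\theta,\phi_1)\le c_F-2\gamma_0$ for $\|\theta\|\ge K_0$.

\smallskip
\noindent\textbf{2) Mixing the two rules.} Every rule $\phi$ of bounded risk satisfies
\[
\sup_\theta\E\big[e^{\|Z\|}\Delta_\theta(\phi(\theta+Z))\big]<\infty.
\]
Indeed, $e^{\|Z\|}\le\sum_\omega e^{\ip\omega Z}$ over sign vectors $\omega$. By a Gaussian change of measure and Eq.~\eqref{eq:lip}, each term contributes at most $e^{d/2}(r(\theta+\omega,\phi)+2\sqrt d)$.

For $\beta\in(0,1)$ and $K\ge K_0$, let $\lambda(y)=\min\{1,e^{\beta(\|y\|-K)}\}$. Then $|\lambda(\theta+Z)-\lambda(\theta)|\le\beta\lambda(\theta)e^{\|Z\|}$. Consider the rule that follows $\phi_1$ with probability $\lambda(Y)$ and $\phi_0$ otherwise. For a constant $C_1$ independent of $\beta$ and $K$, its risk is at most
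\[
c_F+\lambda(\theta)\big(r(\theta,\phi_1)-c_F+C_1\beta\big).
\]
Fix $\beta\le\gamma_0/C_1$. This bound is then at most $c_F+C_2e^{-\beta K}-\gamma_0\mathbf 1\{\|\theta\|>K\}$. Averaging over $\pi_m$ gives
\[
\gamma_0\,\pi_m(\|\theta\|>K)\le C_2e^{-\beta K}+c_F-\sB_0(\pi_m).
\]
So the priors are tight, and a subsequence converges weakly to a prior $\pi$ with an exponential tail.

\smallskip
\noindent\textbf{3) The limit is least favorable.} Use the Bayes rule of $\pi$ when $\|y\|\le K$ and the greedy rule otherwise. This rule has a bounded continuous risk function. Its average risk under $\pi$ is thus the limit of its average risks under $\pi_m$, which is at least $c_F$. Letting $K\to\infty$ gives $\sB_0(\pi)=c_F$.

Now regard $\pi$ as a prior on $\R^d$, which does not change $\sB_\tau(\pi)$. We have $\sB_\tau(\pi)\le c_F\sqrt{1+\tau}$ for all $\tau>-1$, with equality at $\tau=0$. The derivatives at zero must agree, so $J(\pi)=c_F$ by Lemma~\ref{lem:boundary}(a).
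\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $F$ and $\pi$ from Lemma~\ref{lem:prior}, and let $\psi$ expose $F$ with $\|\psi\|\le1/2$. Consider $\theta^*=\psi+\sigma\vartheta/\sqrt N$ with $\|\vartheta\|\le\ln^2N$. For large $N$ we have $\|\theta^*\|\le1$, and every action in $F$ is better than every action outside $F$. Replacing the outputs of $p_N$ outside $F$ by a fixed element of $F$ can then only lower the risk.

View the result as a rule $\tilde p_N$ for $F$, applied to $Y-\sqrt N\psi/\sigma\sim\cN(\vartheta,I)$. Values of $\vartheta$ with $\|\vartheta\|>\ln^2N$ contribute $O(N^{-2})$ to $r(\pi,\tilde p_N)$. By Eq.~\eqref{eq:reduce},
\[
\sup_{\|\theta^*\|\le1}\E[R(T)]\ge\frac{\sigma T}{\sqrt N}\big(r(\pi,\tilde p_N)-O(N^{-2})\big).
\]
Since $r(\pi,\tilde p_N)\ge c_F\ge c_\cD$, the first claim follows. For any sequence of private algorithms, $\tilde p_N$ inherits Eq.~\eqref{eq:shift}. Lemma~\ref{lem:boundary}(b) then gives $r(\pi,\tilde p_N)\ge c_F(1+vs^2/2)-o(s^2)$. Finally, $vs^2/2=(1-\gamma)^2\kappa_\epsilon\ln N/N$, and $\gamma$ is arbitrary.
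\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Let $\cD$ be reflective. Its points lie on a sphere, so each is a vertex of the convex hull and no three are collinear. Write $\theta_V$ for the projection of $\theta$ on $V_\cD$, and $r(\theta)$ for the risk of the greedy rule. Let $\vartheta=g\theta$ with $g$ uniform in $G$, let $\pi_\theta$ be its law, and let $m(y)=\E[\vartheta\mid\vartheta+Z=y]$. For an edge $e=[x,x']$, put
\[
n=\frac{x-x'}{\|x-x'\|},\quad \beta=\ip\vartheta n,\quad H_e=\{z:\Delta_z(x)=\Delta_z(x')=0\},\quad \mu_e(z)=\|x-x'\|\,\E[\beta^2\varphi(z-\vartheta)].
\]
Integrals over $H_e$ use Lebesgue measure on $n^\perp$.

\subsection{The Greedy Rule}
\begin{lemma}\label{lem:refl}
(a) For all $y$ and $x$, we have $0\le\ip{m(y)}{x(y)-x}\le\|\theta_V\|^2\Delta_y(x)$. Moreover, $c_\cD=\sup_\theta r(\theta)$.

(b) There are $M,\gamma_0>0$ such that $r(\theta)\le c_\cD-\gamma_0$ whenever $\|\theta_V\|>M$.

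(c) Uniformly over $\|\theta_V\|\le M$, as $\tau\downarrow0$,
\[
r(\theta)+\frac\tau2\sum_e\int_{H_e}\mu_e\le c_\cD\Big(1+\frac\tau2\Big)+O(\tau^2).
\]
\end{lemma}
\begin{proof}
(a) The prior is invariant under the reflection in $n^\perp$. The likelihood ratio of $\vartheta$ to its mirror image is $e^{2\beta\ip yn}$. Pairing the two gives
\begin{equation}\label{eq:tanh}
\E[\beta\,\varphi(y-\vartheta)]=\E\big[\beta\tanh(\beta\ip yn)\,\varphi(y-\vartheta)\big].
\end{equation}
Thus $0\le\ip{m(y)}n\le\|\theta_V\|^2\ip yn$ whenever $\ip yn\ge0$. From any vertex $x$ there is a path of edges to $x(y)$ along which $\ip y\cdot$ does not decrease. Summing along this path gives the inequalities. So the greedy rule is Bayes for $\pi_\theta$, and by scaling this holds at every noise level. Since $r$ is $G$-invariant, $r(\theta)=\sB_0(\pi_\theta)\le c_\cD\le\sup r$.

(b) We show by induction on $|\cD|$ that (b) holds and that $r$ attains its supremum. Attainment is trivial for one action. Every face $F$ is reflective, because its edge reflections fix a vector $\psi$ that exposes it. Let $F$ be proper, and let $\theta'$ attain $c_F$. At $\theta'+K\psi$ with $K$ large, every action outside $F$ is worse than every action in $F$. The greedy rule for $\cD$ returns either the greedy action of $F$ or, with positive probability, an action outside $F$. Hence $c_\cD>c_F$.

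Now let $\theta_m\in V_\cD$ tend to infinity. Pass to a subsequence along which every gap converges in $[0,\infty]$, and let $F$ be the set of actions with a finite limit. The projection $\theta_m'$ of $\theta_m$ on $V_F$ stays bounded. So $F\ne\cD$, and $\theta_m-\theta'_m$ exposes $F$ for large $m$. An action with gap $\Delta$ is chosen with probability at most $e^{-\Delta^2/8}$, which gives $\limsup r(\theta_m)\le c_F<c_\cD$. There are finitely many faces, so (b) follows. Attainment follows by continuity.

(c) Use the notation of Lemma~\ref{lem:boundary} for $\pi_\theta$. By (a), both $x$ and $x'$ belong to $I(z)$ for $z\in H_e$. By Eq.~\eqref{eq:tanh}, $\partial_n(f_{x'}-f_x)=\mu_e$ there. Distinct sets $H_e$ meet in codimension at least two, so $\sum_e\int_{H_e}\mu_e\le J(\pi_\theta)$. Also $\sB_\tau(\pi_\theta)=\E\,\Delta_\theta(x(\theta+\sqrt{1+\tau}Z))$. Since $\Delta_\theta\le2M$, differentiating the Gaussian density shows that the second derivative in $\tau$ is uniformly bounded near zero. Lemma~\ref{lem:boundary}(a) now gives
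\[
r(\theta)+\frac\tau2J(\pi_\theta)=\sB_\tau(\pi_\theta)+O(\tau^2)\le c_\cD\sqrt{1+\tau}+O(\tau^2).\qedhere
\]
\end{proof}

\subsection{The Regret of ETD}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\theta=\sqrt N\theta^*/\sigma$. By Line~\ref{line:sym}, we may analyze the rest of ETD with parameter $\vartheta\sim\pi_\theta$ and $Y=\vartheta+Z$. Then $\E[R(T)]=\sigma N^{-1/2}\sum_t\E\Delta_\vartheta(x_t)$. Let $U$ be the noise in the duel, and put $\tau=\Var U+C_0/N$ for a large constant $C_0$. We will show that, uniformly in $\theta^*$,
\begin{equation}\label{eq:goal}
\frac1T\sum_{t=1}^T\E\Delta_\vartheta(x_t)\le c_\cD\Big(1+\frac\tau2\Big)+o(\tau).
\end{equation}
ETD commits after $O(N)=o(T)$ rounds, and our choice of $L$ gives $N^{1/L}=O(\sqrt{T/N})$.

\smallskip
\noindent\textbf{1) The good event.} Without clipping and privacy noise, $\hat\mu_l(x)$ equals $\ip Yx$ plus an $\cN(0,1/(\sigma^2h_l))$ variable. With probability $1-O(T^{-3})$, nothing is clipped at level $\ln N$, no sum wraps around, and all privacy noise and rounding error during elimination is $O(\ln^3N/\sqrt N)$. Since $h_l\le N$, there is an event $\cE$ of probability $1-O(T^{-3})$ on which no sum wraps around and $|\hat\mu_l(x)-\ip Yx|\le w_l$ for all $l$ and $x\in\cD_l$. On $\cE$, the action $x(Y)$ is never eliminated, and every $x\in\cD_{l+1}$ has $\Delta_Y(x)\le4w_l$. Gaps are $O(\sqrt N)$, so the complement of $\cE$ is negligible in Eq.~\eqref{eq:goal}.

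If $i+1\le3$ actions are nearly tied, then $i$ linearly independent linear forms of $Y$ are nearly zero. Hence, uniformly in $\vartheta$,
\begin{equation}\label{eq:ties}
\PP[\text{at least $i+1$ actions have }\Delta_Y\le w]=O(w^i),\qquad i=1,2.
\end{equation}

\smallskip
\noindent\textbf{2) The case $\|\theta_V\|>M$.} The first phase contributes $O(h_1\sqrt N)=o(T)$ to the sum. In a later round, on $\cE$, we have $x_t=x(Y)$ unless two actions have $\Delta_Y\le4w_1$. Also $\Delta_\vartheta(x_t)\le4w_1+2\|Z\|$. By Eq.~\eqref{eq:ties} and the Cauchy--Schwarz inequality, $\E\Delta_\vartheta(x_t)\le r(\theta)+o(1)$. Lemma~\ref{lem:refl}(b) gives Eq.~\eqref{eq:goal}.

\smallskip
\noindent\textbf{3) Exploration when $\|\theta_V\|\le M$.} Given $Y$, the action $x_t$ is independent of $\vartheta$. Therefore
\[
\E\Delta_\vartheta(x_t)=r(\theta)+\E[X_t],\qquad X_t=\ip{m(Y)}{x(Y)-x_t}.
\]
By Lemma~\ref{lem:refl}(a), $0\le X_t\le\min\{2M,M^2\Delta_Y(x_t)\}$. The first phase adds $O(h_1)$ to $\sum_t\E[X_t]$. Count the duel as phase $L+1$, with $h_{L+1}=N$. By Eq.~\eqref{eq:ties}, phase $l+1$ adds $O(h_{l+1}w_l^2)=O(N^{1/L}\ln^8N)$. The total is $o(T/N)$.

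\smallskip
\noindent\textbf{4) Commitment when $\|\theta_V\|\le M$.} Let $t$ be a round after commitment and $w=4w_L$. The event that three actions have $\Delta_Y\le w$ adds $O(w^3)=o(1/N)$ to $\E[X_t]$. Outside this event, on $\cE$, we can have $X_t>0$ only if $x(Y)$ loses a duel to the only other action with $\Delta_Y\le w$. That action has a strictly better neighbor, which must be $x(Y)$. So the two form an edge.

Fix an edge $e=[x,x']$. Give it its own duel with fresh noise, whether or not that duel is played. Write $Y=z+\ell n$ with $z\perp n$. On the event just described, for a constant $C$,
\[
|\ell|\le Cw\qquad\text{and}\qquad z\in H_e^w=\{z\perp n:\Delta_z(x)\le Cw\}.
\]
Given such a $Y$, each $a_u$ is Gaussian with mean $\ell/\sqrt N$ and variance at most $1+O(1/N)$. So the probability that some $a_u$ is clipped is at most $\exp(-(\ln N)^{3/4})$. If none is clipped, the privatizer returns $\ell+\zeta+U$ up to an error of $s/N$. Here $\zeta$ is centered Gaussian, is independent of $Y$ and $U$, and has variance at most $C_0/N$. By symmetry of $\zeta+U$, the conditional probability that $x(Y)$ loses is at most
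\[
Q(\ell)=\PP\big[\zeta+U+s/N\ge|\ell|\big]+\exp\big(-(\ln N)^{3/4}\big).
\]
Using symmetry again,
\[
\int_{|\ell|\le Cw}|\ell|\,Q(\ell)\,d\ell\le\E\big[(\zeta+U+s/N)_+^2\big]+o(1/N)\le\frac\tau2+o(1/N).
\]
By Eq.~\eqref{eq:tanh}, the loss $|\ip{m(Y)}{x-x'}|$ times the density of $Y$ is at most
\[
\|x-x'\|\,|\ell|\,\E[\beta^2\varphi(z+\ell n-\vartheta)]\le|\ell|\,e^{M|\ell|}\mu_e(z).
\]
The sets $H_e^w$ decrease to $H_e$ as $w\to0$ and are invariant under translations orthogonal to $V_\cD$. Since $\|\vartheta_V\|\le M$, dominated convergence gives $\int_{H_e^w}\mu_e=\int_{H_e}\mu_e+o(1)$ uniformly, and these integrals are uniformly bounded. Summing over the edges yields
\[
\E[X_t]\le\frac\tau2\sum_e\int_{H_e}\mu_e+o(\tau).
\]
Together with Step 3 and Lemma~\ref{lem:refl}(c), this proves Eq.~\eqref{eq:goal}.

\smallskip
\noindent\textbf{5) The three privatizers.} In the duel, $s^2=(8+o(1))\ln N/N$. Without privacy, $\tau=O(1/N)$. In the central model, $\tau/2=(\kappa_\epsilon+o(1))\ln N/N$. In the shuffle model, $\tau/2\le(8/\epsilon^2+o(1))\ln N/N$. Combining these upper bounds with Theorem~\ref{thm:lower} and $\RSDP\ge\RDP$ proves the theorem.
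\end{proof}

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:subg}}\label{app:ext}
\subsection{Arbitrary Action Sets}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Theorem~\ref{thm:lower}, we need only upper bounds on $R^*$ and $\RDP$. Work in the span of $\cD$. Play each action $N$ times, at a cost of at most $2kN$. This is $O(\rho/N)$ because $\alpha\le2/5$. Each client reports its least-squares estimate $\hat\theta_u$, which is Gaussian with mean $\theta^*$ and covariance $\sigma^2I+(N\sum_xxx^\top)^{-1}$. The server forms $N^{-1/2}\sum_u\hat\theta_u/\sigma$ and adds independent Gaussian noise to make its law $\cN(\theta,(1+C/N)I)$. Committing by the rescaled minimax rule gives $R^*\le\rho\,(1+O(1/N))$.

For privacy, first project each $\hat\theta_u/\sigma$ on the ball of radius $b=\sqrt{6\ln N}$. With probability $1-N^{-2+o(1)}$ this changes nothing. The statistic now has $\ell_1$-sensitivity at most $2b\sqrt{d/N}$. Adding independent Laplace noise of variance $\tau=48d\ln N/(\epsilon^2N)$ to each coordinate makes it $(\epsilon,0)$-DP.

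The Laplace vector has the same moments up to order three as $\cN(0,\tau I)$, and both have fourth moments $O(\tau^2)$. Expanding translates of the Gaussian density to fourth order in $L^1$ shows that exchanging the two noises changes the law by $O(\tau^2)$. The private statistic is therefore within total variation distance $N^{-2+o(1)}$ of $\cN(\theta,(1+C/N+\tau)I)$. The minimax rule for this covariance gives regret at most
\[
\rho\sqrt{1+C/N+\tau}+2kN+TN^{-2+o(1)}\le\rho+(24d/\epsilon^2+o(1))\Gamma.\qedhere
\]
\end{proof}

\subsection{Sub-Gaussian Populations}
For $\cD=\{\pm1\}$, Lemma~\ref{lem:refl}(a) gives $c_\cD=\max_{a\ge0}2a\Phi(-a)>0.33$. Let $\omega_0$ be a small absolute constant, and let $U_0$ have density proportional to $(\sin(\omega_0z/6)/z)^6$. This variable is symmetric and has a finite fourth moment. Its characteristic function vanishes outside $[-\omega_0,\omega_0]$.

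\begin{lemma}\label{lem:edge}
Let $S=N^{-1/2}\sum_{u=1}^NX_u$, where the $X_u$ are i.i.d.\ and $1$-sub-Gaussian. Let $U=U_0/\sqrt N+sW$, where $0\le s=O(\sqrt{\ln N/N})$ and $W$ is discrete Laplace with parameter $\epsilon$. Assume that $S,U_0,W$ are independent, and put $\tau=\Var U$. Uniformly in $a\ge0$ and in the law of $X_u$,
\[
2a\,\PP[S+U\le-a]\le c_\cD\sqrt{1+\tau}+O(1/N).
\]
For $a>20$ and large $N$, the left side is at most $0.26$.
\end{lemma}
\begin{proof}
Let $m_i=\E X_u^i$ and $V=m_2+\tau$, noting that $m_2\le1$. By Cantelli's inequality, the left side is at most $\min\{\sqrt V,2V/a\}$. For large $N$ this is at most $0.26$ if $m_2\le1/16$ or $a>20$. So assume $m_2>1/16$ and $a\le20$.

On a complex disc of absolute radius, $\ln\E e^{zX_u}=m_2z^2/2+m_3z^3/6+O(|z|^4)$ uniformly in the law. For real $z$ this is at most $z^2/2$. Taking $|z|$ to be a small multiple of $\sqrt{1-m_2}$, or letting $z\to0$ if $m_2=1$, gives $|m_3|=O(\sqrt{1-m_2})$. The same expansion shows that, for $|\omega|\le\omega_0\sqrt N$,
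\[
\big|\E e^{i\omega S}-e^{-m_2\omega^2/2}\big|\le C\Big(\frac{|m_3||\omega|^3}{\sqrt N}+\frac{\omega^4}N\Big)e^{-\omega^2/64}.
\]
Outside this range $\E e^{i\omega U}=0$. For all $\omega$, we also have $|\E e^{i\omega U}-e^{-\tau\omega^2/2}|\le C\tau^2\omega^4$. By Fourier inversion, the distribution functions of $S+U$ and $\cN(0,V)$ differ by at most
\[
\frac1{2\pi}\int\big|\E e^{i\omega(S+U)}-e^{-V\omega^2/2}\big|\,\frac{d\omega}{|\omega|}=O\Big(\frac{|m_3|}{\sqrt N}+\frac1N\Big).
\]
Now $2a\Phi(-a/\sqrt V)\le c_\cD\sqrt V$ and $\sqrt V\le\sqrt{1+\tau}-(1-m_2)/3$. Therefore
\[
2a\,\PP[S+U\le-a]\le c_\cD\sqrt{1+\tau}-\frac{c_\cD}3(1-m_2)+O\Big(\sqrt{\frac{1-m_2}N}+\frac1N\Big).
\]
Maximizing over $m_2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
\textbf{1) Lower bounds.} In the Gaussian model, clip $\xi_u$ at $4\sigma\sqrt{\ln T}$ and $\eta_{u,t}$ at $4\sqrt{\ln T}$. Clipping a symmetric variable does not increase its moment generating function, so the result belongs to the sub-Gaussian model. The clipping changes the data with probability $O(T^{-6})$. An algorithm for bounded rewards extends to all rewards by clipping them at $B$, and this preserves privacy. Hence both bounds of Theorem~\ref{thm:lower} carry over, up to an additive $O(T^{-5})$.

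\smallskip
\noindent\textbf{2) Upper bounds.} Play $+1$ for $N$ rounds, and let $\bar y_u$ be the average reward of client $u$. Put $\sigma'=\sqrt{\sigma^2+1/N}$, $b=2\sqrt{\ln N}+(\ln N)^{1/4}$, and $s=2b/\sqrt N$. Commit to $+1$ if
\[
\frac1{\sqrt N}\sum_u[\bar y_u/\sigma']_b+\frac{U_0}{\sqrt N}+sW>0,
\]
and to $-1$ otherwise. Conditionally on $U_0$, this decision is $(\epsilon,0)$-DP by the argument used for the duel. The non-private version omits $sW$.

The variables $X_u=(\bar y_u-\theta^*)/\sigma'$ are i.i.d.\ and $1$-sub-Gaussian, and some report is clipped with probability $o(1/N)$. Let $a=\sqrt N|\theta^*|/\sigma'=O(\sqrt N)$, and replace $X_u$ by $-X_u$ if $\theta^*<0$. The regret is at most
\[
2N|\theta^*|+\frac{\sigma'T}{\sqrt N}\cdot2a\big(\PP[S+U\le-a]+o(1/N)\big).
\]
If $a>20$, Lemma~\ref{lem:edge} bounds this by $(0.26+o(1))\sigma T/\sqrt N<\rho$. If $a\le20$, the first term is $O(\sqrt N)$, which is $O(\rho/N)$ because $\alpha\le1/2$. Lemma~\ref{lem:edge} then bounds the regret by $\rho\,(1+\tau/2+O(1/N))$. Without privacy, $\tau=O(1/N)$. With privacy, $\tau/2=(8v+o(1))\ln N/N$, and $8v=2\kappa_\epsilon$.
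\end{proof}

\end{document}
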